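\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{nota}{Notation}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\large The exact relaxation range of randomized inertial block-coordinate fixed point algorithms for quasinonexpansive operators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Wen, Yue, Tang and Peng gave a sufficient condition for the almost sure convergence of an inertial Krasnosel'skii--Mann iteration with quasinonexpansive operators and randomly activated blocks. We replace it by a necessary and sufficient one. Let the inertial parameters be any sequence in $[0,\alpha]$, where $0<\alpha<1$, and let $p$ be the largest activation probability. Convergence is guaranteed if and only if the upper bound $\lambda$ of the relaxation parameters satisfies
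\[
\lambda\le\frac{(1-\alpha)(1-\alpha^2)}{1-\alpha^2+2\alpha^2\big(\alpha p+\sqrt{p(1-\alpha^2)+\alpha^2p^2}\,\big)}.
\]
Above this value the iteration can diverge for a single continuous operator in finite dimension. The bound is one case of a general formula involving a logarithmic integral of Szeg\H{o} type. That formula also covers multi-step inertia with coefficients of either sign, and inertia combined with outdated reads of the blocks. In both settings it is exact under a nondegeneracy condition. We apply the results to splitting methods for monotone inclusions.

\medskip
\noindent\textbf{MSC (2020)} 47H09, 47J26, 90C25

\section{Introduction}

Many splitting methods for monotone inclusions and convex minimization are Krasnosel'skii--Mann iterations. On large problems they are often run with an inertial step, with only a few blocks of variables evaluated at a time, and with outdated values of those blocks. These features affect how large the relaxation parameter may be. This paper determines the largest admissible value.

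For the deterministic inertial iteration, Bo\c{t}, Csetnek and Hendrich [2] found a condition linking inertia and relaxation. The range was enlarged in later work, in particular by Attouch and Cabot [4] for resolvents and by Maul\'en, Fierro and Peypouquet [5] for sequences of quasinonexpansive operators. For constant parameters the condition of [5] is
\[
\lambda<\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{1.1}
\]

Random block activation without inertia was analysed by Combettes and Pesquet [3]. The main theorem of Wen, Yue, Tang and Peng [1, Theorem 3.2] combines it with nondecreasing inertia under the condition of [2], which does not involve the activation probabilities. Outdated reads are the subject of the ARock method of Peng, Xu, Yan and Yin [6]. With $m$ uniformly sampled blocks, delays at most $\tau$ and no inertia, it converges for nonexpansive operators when $\lambda<1/(1+2\tau/\sqrt m)$; see [7] for unbounded delays. Feyzmahdavian and Johansson [8] obtained a linear rate with $\lambda=1/(1+5\Gamma)$, where $\Gamma=\tau/m+\sqrt{\tau/m}$, for operators that contract towards a fixed point. Stathopoulos and Jones [9] studied a deterministic asynchronous inertial scheme under quasi-strong monotonicity. Tran-Dinh and Luo [10] obtained accelerated rates for cocoercive equations with a different algorithm, which has a correction term.

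We improve [1, Theorem 3.2] to a necessary and sufficient condition (Theorems 3.2 and 3.3, Corollary 3.4). The inertial parameters need not be monotone, the blocks may be read with delays, and convergence holds at the endpoint of the range. Without delays, the range is strictly larger than (1.1) whenever $\alpha>0$ and no block is always active. We also find the exact range for multi-step inertia with real coefficients (Theorem 3.6).

The proofs treat inertia and delay alike, as a convolution of past updates with a kernel, and compute the exact cost of this memory. The weighted norm comes from [3] and the sequence $(t_n)$ of Lemma 3.1 from [4]. Building a Lyapunov function by spectral factorization is the classical Kalman--Yakubovich--Popov method. A version for erasure channels, giving sufficient conditions for mean-square stability, is in [11]. Our counterexample is related in spirit to the losslessness of the S-procedure [12].

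Section 2 proves a convergence theorem for an abstract iteration with memory, together with its converse. Section 3 deduces the results on inertial block-coordinate algorithms. Section 4 treats a preconditioned forward-backward-forward method. Section 5 gives primal-dual applications and a comparison with earlier results.

\section{Stochastic quasi-Fej\'er monotonicity with memory}

\begin{nota}
$H=H_1\oplus\cdots\oplus H_m$ is a direct sum of separable real Hilbert spaces, and $x_i$ is the $i$th block of $x\in H$. The probability space carries a filtration $(\F_n)_{n\ge0}$, and $\E_n=\E(\,\cdot\mid\F_n)$. The activation vector $\eps_n=(\eps_{i,n})_i$ takes values in $\mathsf M=\{0,1\}^m\setminus\{0\}$, is $\F_{n+1}$-measurable, and satisfies
\[
\Pb[\eps_{i,n}=1\mid\F_n]=p_i>0 \tag{2.1}
\]
for constants $p_i$. We set $|||x|||^2=\sum_i p_i^{-1}\|x_i\|^2$. For sequences we write $(g*s)_n=\sum_{k\ge1}g_ks_{n-k}$, where undefined terms of $s$ are zero. The mean of a $2\pi$-periodic function $f$ is written $\int f$.
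\end{nota}

\begin{lem}
\emph{(i)} \emph{(Robbins--Siegmund [13]).} Let $V_n,\eta_n$ be adapted and $[0,\infty)$-valued, with $\E_nV_{n+1}\le V_n-\eta_n$. Then almost surely $(V_n)$ converges and $\sum_n\eta_n<\infty$.

\emph{(ii)} \emph{(L\'evy; [14, \S12.15]).} If $B_n\in\F_{n+1}$, then infinitely many $B_n$ occur almost surely on the event $\sum_n\Pb[B_n\mid\F_n]=\infty$.

\emph{(iii)} \emph{(Opial; see [15]).} Let $\emptyset\ne D\subset H$. If $(\|z_n-y\|)$ converges for every $y\in D$ and all weak sequential cluster points of $(z_n)$ lie in $D$, then $(z_n)$ converges weakly to a point of $D$.
\end{lem}

\begin{defn}
A \emph{kernel} is a real sequence $g=(g_k)_{k\ge1}$ that decays exponentially. Put $\phi(\vartheta)=2\sum_kg_k\cos k\vartheta$ and $\bar\phi=\max\phi$. For $0<p\le1$ define
\[
G(b)=\exp\int\log(b-\phi),\qquad
\kappa_p(g)=\inf_{b>\bar\phi}\big\{b-(1-p)G(b)\big\}.\tag{2.2}
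\]
\end{defn}

Jensen's inequality gives $G(b)\le b$. Hence $0\le p\bar\phi\le\kappa_p(g)\le\kappa_1(g)=\bar\phi$. Moreover, $\kappa_p(g)$ is nondecreasing in $p$ and positively homogeneous in $g$.

Fix $b>\bar\phi$ and write $G=G(b)$. The function $\log(b-\phi)$ is even and real-analytic. It therefore equals $\log G+2\sum_{j\ge1}c_j\cos j\vartheta$ with real, exponentially decaying $c_j$. Define real, exponentially decaying sequences $h$ and $r$ by
\[
1-\sum_{j\ge1}h_j\zeta^j=\exp\Big(\sum_jc_j\zeta^j\Big),\qquad
\sum_{j\ge0}r_j\zeta^j=\exp\Big(-\sum_jc_j\zeta^j\Big).
\]
Then $b-\phi=G\,|1-\sum_jh_je^{\mathrm ij\vartheta}|^2$. In terms of Fourier coefficients this reads
\[
b=G\Big(1+\sum_{l\ge1}h_l^2\Big),\qquad g_j=G\Big(h_j-\sum_{l\ge1}h_lh_{l+j}\Big).\tag{2.3}
\]
In the next four lemmas we fix one block and drop its index. Thus the $\eps_n$ are independent Bernoulli variables of mean $p$.

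\begin{lem}
Let $(a_n)_{n\ge0}$ be adapted, with values in a separable real Hilbert space. Let $s_{-1}$ be $\F_0$-measurable, let $s_n=\eps_na_n$ for $n\ge0$, and set
\[
Q_n=\frac Gp\sum_{l\ge0}\Big\|\sum_{j\ge1}h_{j+l}s_{n-j}\Big\|^2,\qquad e_n=a_n-\frac1p(h*s)_n.
\]
Then
\[
\E_nQ_{n+1}-Q_n+2\langle (g*s)_n,a_n\rangle=\big(b-(1-p)G\big)\|a_n\|^2-pG\|e_n\|^2.\tag{2.4}
\]
\end{lem}

\begin{proof}
Put $y_{n,l}=\sum_jh_{j+l}s_{n-j}$. Then $y_{n,0}=(h*s)_n$ and $y_{n+1,l}=h_{l+1}s_n+y_{n,l+1}$. By (2.3), $\sum_{l\ge1}h_ly_{n,l}=y_{n,0}-(g*s)_n/G$. Expanding the squares gives
\[
p(Q_{n+1}-Q_n)=(b-G)\|s_n\|^2+2\langle s_n,Gy_{n,0}-(g*s)_n\rangle-G\|y_{n,0}\|^2.
\]
Now use $\E_ns_n=pa_n$ and $\E_n\|s_n\|^2=p\|a_n\|^2$, and complete the square.
\end{proof}

The extremal sequences are those with $e_n=0$. The next lemma describes them.

\begin{lem}
Let $p<1$ and $g\ne0$. Then the infimum in (2.2) is attained. For a minimizing $b$, define $\Phi_n=\Phi_n(\eps_0,\dots,\eps_{n-1})$ by
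\[
\Phi_0=1,\qquad\Phi_n=\frac1p\sum_{j=1}^nh_j\eps_{n-j}\Phi_{n-j}\quad(n\ge1).\tag{2.5}
\]
Then the following hold:

\emph{(i)} $\sup_n\E\Phi_n^2<\infty$ and $\sum_n\E\Phi_n^2=\infty$.

\emph{(ii)} $\sup\{|\Phi_n(\omega)|:n\ge1,\ \omega\in\{0,1\}^n\}=\infty$.
\end{lem}

\begin{proof}
Let $f(b)=b-(1-p)G(b)$. By Parseval's identity,
\[
f'(b)=1-(1-p)G(b)\int(b-\phi)^{-1}=1-(1-p)\sum_{j\ge0}r_j^2.
\]
The function $\bar\phi-\phi$ is real-analytic, has a zero, and does not vanish identically. So its logarithm is integrable and its reciprocal is not. Hence $f'(b)\to-\infty$ as $b\downarrow\bar\phi$. Since $f(b)\ge pb$, there is an interior minimizer. At this point, because $r_0=1$,
\[
\frac{1-p}{p}\sum_{j\ge1}r_j^2=1.\tag{2.6}
\]

(i) The variables $\xi_n=(\eps_n/p-1)\Phi_n$ are martingale differences, and (2.5) says that $\Phi_n=(h*\Phi)_n+(h*\xi)_n$ for $n\ge1$. Solving by power series gives $\Phi_n=r_n+\sum_{j=1}^nr_j\xi_{n-j}$. Therefore
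\[
\E\Phi_n^2=r_n^2+\frac{1-p}p\sum_{j=1}^nr_j^2\,\E\Phi_{n-j}^2.
\]
By (2.6) and induction, $\E\Phi_n^2\le\sum_{j\le n}r_j^2$. If $\sum_n\E\Phi_n^2$ were finite, summing the identity would give $\sum_nr_n^2=0$, which is false.

(ii) Suppose that all values of all $\Phi_n$ are bounded by one constant. Choose $C$ and $\rho\in(0,1)$ with $|h_j|\le C\rho^j$, and put $M_n=\sum_{j<n}\rho^{n-j}\eps_j|\Phi_j|$. Fix $n\ge1$. For $l\ge n$,
\[
\Phi_l=f_l+\frac1p\sum_{j=n}^{l-1}h_{l-j}\eps_j\Phi_j,\qquad\text{where } |f_l|\le \frac Cp\rho^{l-n}M_n.
\]
By linearity, $\Phi_l=\sum_{j=n}^l\Phi_{l-j}(\eps_j,\dots,\eps_{l-1})f_j$. Hence there are deterministic constants $C_1,C_2$ with $|\Phi_l|\le C_1M_n$ and $M_l\le C_2M_n$ for all $l\ge n\ge1$.

Choose $L\ge1$ with $C_2\rho^L\le1/2$. A run of $L$ zeros of $\eps$ multiplies $M$ by $\rho^L$. Split $\{1,2,\dots\}$ into consecutive intervals of length $L$. Let $N_n$ count those among the first $\lfloor(n-1)/L\rfloor$ on which $\eps$ vanishes. Since $M_1\le1$, we get $|\Phi_n|\le C_1C_22^{-N_n}$. The variable $N_n$ is binomial with success probability $(1-p)^L>0$, so $\E\Phi_n^2$ decays exponentially. This contradicts (i).
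\end{proof}

\begin{lem}
The number $\kappa_p(g)$ is the smallest constant $c$ such that
\[
2\,\E\sum_{n=0}^{N-1}a_n(g*s)_n\le c\,\E\sum_{n=0}^{N-1}a_n^2\tag{2.7}
\]
for all $N$ and all real functions $a_n=a_n(\eps_0,\dots,\eps_{n-1})$, where $s_{-1}=0$ and $s_n=\eps_na_n$.
\end{lem}

\begin{proof}
Sum (2.4), use $Q_0=0$, and take the infimum over $b$. This gives (2.7) with $c=\kappa_p(g)$. Minimality is clear if $g=0$. If $p=1$, the left side of (2.7) equals $\int\phi\,|\sum_na_ne^{\mathrm in\vartheta}|^2$, so the best constant is $\bar\phi$. In the remaining case take a minimizing $b$ and $a_n=\Phi_n$. Then $e_0=1$ and $e_n=0$ for $n\ge1$. By (2.4), the left side of (2.7) equals
\[
\kappa_p(g)\sum_{n<N}\E\Phi_n^2-pG-\E Q_N.
\]
By Lemma 2.3(i) and the decay of $h$, the sum tends to infinity while $\E Q_N$ stays bounded.
\end{proof}

\begin{lem}
Let $g\ne0$ be a nonnegative kernel.

\emph{(i)} $\kappa_p(g)\le2\sqrt p\,\|g\|_1$. The inequality is strict if $p<1$ and $g$ has at least two nonzero terms.

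\emph{(ii)} $\max\{2p\|g\|_1,\sqrt p\,\|g\|_2\}\le\kappa_p(g)\le2p\|g\|_1+2\sqrt{p(1-p)}\,\|g\|_2$.

\emph{(iii)} If $g_k=\beta^{k-1}$ with $0\le\beta<1$, then
\[
\kappa_p(g)=\frac{2}{1-\beta^2}\Big(\beta p+\sqrt{p(1-\beta^2)+\beta^2p^2}\Big).
\]
\end{lem}

\begin{proof}
Here $\bar\phi=2\|g\|_1$.

(i) We may assume $p<1$. For $b=(p^{1/2}+p^{-1/2})\|g\|_1$ we have
\[
b-\phi=p^{-1/2}\sum_kg_k|1-\sqrt p\,e^{\mathrm ik\vartheta}|^2.
\]
Each function $\log|1-\sqrt p\,e^{\mathrm ik\vartheta}|$ has mean zero. Concavity of the logarithm gives $G(b)\ge p^{-1/2}\|g\|_1$, strictly if two terms are present. Insert this in (2.2).

(ii) We use Lemma 2.4. Write $(g*s)_n=p(g*a)_n+\sum_kg_k(\eps_{n-k}-p)a_{n-k}$. Young's inequality for the first part and orthogonality for the second give the upper bound. The lower bound $p\bar\phi$ was noted above. For the other one take $a_0=1$ and $a_n=\eps_0g_n/(\sqrt p\,\|g\|_2)$, and let $N\to\infty$. Then $\E\sum a_n^2\to2$, and the left side of (2.7) has limit at least $2\sqrt p\,\|g\|_2$.

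(iii) Let $A=1-\beta^2$. For $0<t<1-\beta$, the quantities
\[
h_j=t\beta^{j-1},\qquad G=\frac{A}{t(A-\beta t)},\qquad b=\frac{A+t^2}{t(A-\beta t)}
\]
satisfy (2.3). The function $1-\sum h_j\zeta^j=(1-(\beta+t)\zeta)/(1-\beta\zeta)$ has no zero in the closed unit disc, so $b>\bar\phi$ and $G=G(b)$. As $t$ varies, $b$ covers $(\bar\phi,\infty)$. Thus $\kappa_p(g)=\inf_t(pA+t^2)/(t(A-\beta t))$. The claimed value $\nu$ solves $A\nu^2=4p(1+\beta\nu)$, whence
\[
pA+t^2-\nu t(A-\beta t)=(1+\beta\nu)(t-2p/\nu)^2.
\]
Since $2p/\nu=A/(\beta+\sqrt{A/p+\beta^2})\le1-\beta$, the infimum is $\nu$.
\end{proof}

\begin{thm}
Let $\emptyset\ne D\subset H$, let $\gamma>0$, let $g^1,\dots,g^m$ be kernels, and put $\kappa_i=\kappa_{p_i}(g^i)$. Let $(z_n)$, $(u_n)$, $(\hat w_n)$, $n\ge0$, be adapted $H$-valued sequences and let $s_{-1}$ be $\F_0$-measurable. Suppose that the following hold:

\emph{(i)} $z_{n+1}=z_n-s_n$, where $s_{i,n}=\eps_{i,n}u_{i,n}$ for $n\ge0$.

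\emph{(ii)} $\hat w_{i,n}=z_{i,n}+\sum_{k=1}^{n+1}\theta_{i,n,k}s_{i,n-k}$, where each block $i$ is of one of two types:
\[
\text{\emph{(a)} }\ \theta_{i,n,k}=g^i_k\ \text{ for all }n,k;\qquad
\text{\emph{(b)} }\ 0\le\theta_{i,n,k}\le g^i_k\ \text{ for all }n,k.
\]

\emph{(iii)} $2\gamma\langle\hat w_n-y,u_n\rangle\ge\|u_n\|^2$ for all $y\in D$ and all $n$.

\emph{(iv)} $\gamma(1+\kappa_i)\le1$ for every $i$. If equality holds, then either $p_i<1$ and $g^i\ne0$, or block $i$ is of type \emph{(b)} and $g^i_1>0$.

Then almost surely $u_n\to0$, $\hat w_n-z_n\to0$, and $(|||z_n-y|||)$ converges for every $y\in D$.
\end{thm}

\begin{proof}
\emph{Step 1. An inequality for each block.} Fix $i$ and drop it from the notation. We construct adapted $Q_n,\eta_n\ge0$ with
\[
\E_nQ_{n+1}-Q_n+2\langle\hat w_n-z_n,u_n\rangle\le\kappa\|u_n\|^2-\eta_n.\tag{2.8}
\]
If $g=0$, take $Q_n=\eta_n=0$. Now let $g\ne0$.

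If $p<1$, use Lemma 2.2 with a minimizing $b$ and $\eta_n=pG\|e_n\|^2$. For type (a) apply it to $a_n=u_n$. For type (b) apply it to $a_n=\|u_n\|$ with initial term $\|s_{-1}\|$, and use $\langle\hat w_n-z_n,u_n\rangle\le\|u_n\|\sum_kg_k\|s_{n-k}\|$.

If $p=1$ and the block is of type (b), take
\[
Q_n=\sum_{k\ge1}\Big(\sum_{j\ge k}g_j\Big)\|s_{n-k}\|^2,\qquad\eta_n=\frac{g_1}2\|u_n-s_{n-1}\|^2.
\]
Then $Q_{n+1}-Q_n=\|g\|_1\|u_n\|^2-\sum_kg_k\|s_{n-k}\|^2$ and $\kappa=2\|g\|_1$. So (2.8) follows from
\[
2\theta\langle s,u\rangle\le g_k\big(\|u\|^2+\|s\|^2-\tfrac12\|u-s\|^2\big)\qquad(0\le\theta\le g_k),
\]
which is affine in $\theta$ and holds at both endpoints.

If $p=1$ and the block is not of type (b), the inequality in (iv) is strict. Apply Lemma 2.2 to $a_n=u_n$ with $\bar\phi<b<\gamma^{-1}-1$, and replace $\kappa$ by $b$ for this block in the rest of the proof.

\emph{Step 2. A supermartingale.} For $y\in D$ let $V_n(y)=|||z_n-y|||^2+\sum_iQ_{i,n}$. By (2.1),
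\[
\E_n|||z_{n+1}-y|||^2=|||z_n-y|||^2-2\langle z_n-y,u_n\rangle+\|u_n\|^2.
\]
Adding (2.8) over the blocks and using (iii), we obtain
\[
\E_nV_{n+1}(y)\le V_n(y)-\sum_i\big((\gamma^{-1}-1-\kappa_i)\|u_{i,n}\|^2+\eta_{i,n}\big).\tag{2.9}
\]
By Lemma 2.1(i), almost surely $(V_n(y))$ converges, $(z_n)$ and $(Q_{i,n})$ are bounded, and $\eta_{i,n}\to0$. Also $u_{i,n}\to0$ for every block with strict inequality in (iv).

\emph{Step 3. Blocks with equality in (iv).} Drop the index again. If $p=1$, then $\eta_n\to0$ gives $u_n-u_{n-1}\to0$. For fixed $N$ we thus have $z_n-z_{n+N}=Nu_n+o(1)$. Hence $\limsup\|u_n\|\le2\sup_n\|z_n\|/N$ for every $N$, and $u_n\to0$.

Let $p<1$, and use the notation of Lemma 2.2 for the sequence $(a_n)$ chosen in Step 1. We have
\[
a_n=p^{-1}(h*s)_n+e_n,\qquad e_n\to0\ \text{ a.s.}\tag{2.10}
\]
Since $\|(h*s)_n\|^2\le pQ_n/G$, the sequence $(a_n)$ is almost surely bounded. We show that this forces $a_n\to0$.

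Fix $\delta>0$, $N\ge1$ and a word $\omega\in\{0,1\}^N$ with first letter $1$. Let $\omega'$ be the same word with first letter $0$. Let $Y_n(\omega)$ be the value of $a_{n+N}$ that (2.10) would produce from the state at time $n$ if $(\eps_n,\dots,\eps_{n+N-1})=\omega$ and $e_{n+1}=\dots=e_{n+N}=0$. Define $Y_n(\omega')$ in the same way. Both are $\F_n$-measurable, and by linearity
\[
Y_n(\omega)-Y_n(\omega')=\Phi_N(\omega)a_n.
\]
Let $\omega^{(n)}$ be whichever of the two words gives the larger norm, taking $\omega$ in case of a tie. Put
\[
B_n=\{\|a_n\|>\delta\}\cap\{(\eps_n,\dots,\eps_{n+N-1})=\omega^{(n)}\}\in\F_{n+N}.
\]
On $\{\|a_n\|>\delta\}$ we have $\Pb[B_n\mid\F_n]\ge\min\{p,1-p\}^N$. Apply Lemma 2.1(ii) along each residue class modulo $N$. It shows that infinitely many $B_n$ occur almost surely on $\{\limsup\|a_n\|>\delta\}$. On $B_n$,
\[
\|a_{n+N}\|\ge\tfrac12\delta|\Phi_N(\omega)|-C_N\max_{1\le j\le N}\|e_{n+j}\|,
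\]
with $C_N$ deterministic. So $\limsup\|a_n\|\ge\delta|\Phi_N(\omega)|/2$ almost surely on $\{\limsup\|a_n\|>\delta\}$. There are countably many pairs $(N,\omega)$, and $\Phi_N$ vanishes on words beginning with $0$. By Lemma 2.3(ii), $(a_n)$ is almost surely unbounded on this event, which is therefore null. Thus $\|u_n\|=\|a_n\|\to0$ almost surely.

\emph{Step 4. Conclusion.} We now have $s_n\to0$ almost surely. Exponential decay of the coefficients gives $\hat w_n-z_n\to0$ and $Q_{i,n}\to0$. Hence $(|||z_n-y|||)$ converges almost surely for each $y\in D$. This holds simultaneously on a countable dense subset of $D$, and then on all of $D$ by the triangle inequality.
\end{proof}

The next theorem shows that the bound in (iv) cannot be raised.

\begin{thm}
Let $(\eps_n)$ be independent and identically distributed in $\mathsf M$. Let $g^1,\dots,g^m$ be kernels and let $\gamma(1+\kappa_{p_1}(g^1))>1$. Assume one of the following:

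\emph{(A)} $g^i_1\ne1$ for all $i$.

\emph{(B)} $g^i_k\ne1$ for all $i\ge2$ and $k\ge1$, and $\eps_{1,0}$ is almost surely a function of $(\eps_{i,0})_{i\ge2}$.

Let $H_1=\mathbb R^3$, let $H_i=\mathbb R$ for $i\ge2$, and let $\delta\in(0,1)$. Then there are $z_0\in H$, $c_0>0$ and continuous maps $T_n:H\to H$ satisfying
\[
\|T_nx\|^2\le\max\{\|x\|^2-c_0,0\}\qquad(x\in H)\tag{2.11}
\]
with the following property. For the iteration with $s_{-1}=0$ and
\[
\begin{gathered}
\hat w_{i,n}=z_{i,n}+(g^i*s_i)_n,\qquad u_n=\gamma(\hat w_n-T_n\hat w_n),\\
s_{i,n}=\eps_{i,n}u_{i,n},\qquad z_{n+1}=z_n-s_n,
\end{gathered}\tag{2.12}
\]
with probability at least $1-\delta$ we have $\|z_n\|\to\infty$, while $(u_n)$ is bounded and does not tend to zero. Under \emph{(A)}, $T_n$ does not depend on $n$.
\end{thm}

\begin{proof}
We first prescribe $u_n$ as a function of the word $(\eps_0,\dots,\eps_{n-1})$, and define $s_n,z_n,\hat w_n$ by the other three relations in (2.12). We then find operators that produce this $u_n$. The first coordinate of $H_1$ will generate a surplus and the second will store it. The last coordinate of each block will record the word.

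Write $\iota_n=\eps_{1,n}$, $g=g^1$ and $c=\gamma^{-1}-1$, so that $c<\kappa_{p_1}(g)$.

\emph{Step 1. The first coordinate.} Denote the first coordinates of $u_n$, $s_n$, $z_n$ by $A_n$, $J_n=\iota_nA_n$ and $X_n=-\sum_{l<n}J_l$. Set
\[
q_n=\sum_{l<n}\big(2J_l(g*J)_l-cJ_l^2\big).
\]
Lemma 2.4 gives functions $a_0,\dots,a_{N-1}$, bounded by some $K$, that violate (2.7). If $A_n=a_n$ for $n<N$, then $\mu:=\E q_N>0$, because $\iota_n$ is independent of the past.

We define $(A_n)$ in cycles, each starting with $X=0$. The first phase of a cycle has $N$ steps. In it we use $a_0,\dots,a_{N-1}$, evaluated at the activations of that cycle. In the second phase $A_n$ is the projection of $X_n$ onto $[-\eta,\eta]$, where $0<\eta\le K$. This phase ends as soon as it has lasted at least $L$ steps and $X=0$.

The cycles are independent and identically distributed. Their mean length $\ell$ is at most $N+L+\lceil NK/\eta\rceil/p_1$. We have $|A_n|\le K$ and $|X_n|\le NK$, and the sum of $|J_n|$ over a cycle is at most $2NK$.

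Expand $q_n$ into products $J_lJ_j$. The products with both indices in the same first phase contribute, cycle by cycle, bounded independent copies of $q_N$. If one index lies in a second phase, then $|J_lJ_j|\le\eta(|J_l|+|J_j|)$, and $J_l^2\le\eta|J_l|$ on the diagonal. If the indices lie in different first phases, they differ by more than $L$. So the last two kinds of products contribute, in absolute value, at most
\[
2NK\eta\,(4\|g\|_1+|c|)+2NK^2\sum_{k>L}|g_k|
\]
times the number of cycles begun. Choose $\eta$ and $L$ to make this factor at most $\mu/2$. With $\sigma=\mu/(10\ell)$, the strong law of large numbers gives $\liminf q_n/n\ge5\sigma$ almost surely. In particular $A_n\not\to0$ almost surely.

The contribution of this coordinate to $2\langle\hat w_n,u_n\rangle-\gamma^{-1}\|u_n\|^2$ is
\[
\pi_n=2\big(X_n+(g*J)_n\big)A_n-\gamma^{-1}A_n^2 .
\]
There is a constant $C$ with $|\pi_n-3\sigma|\le C$. Since $X_{l+1}^2-X_l^2=J_l^2-2X_lJ_l$, we have $\sum_{l<n}\iota_l\pi_l=q_n-X_n^2$. Therefore
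\[
S_n:=\sum_{l<n}\iota_l(\pi_l-3\sigma)\quad\text{satisfies}\quad\liminf S_n/n\ge2\sigma\ \text{ a.s.}\tag{2.13}
\]

\emph{Step 2. The second coordinate.} Choose $R>0$ with $(2\|g\|_1+\gamma^{-1})C^2/(4R^2)\le\sigma$. By (2.13) there is $Z_0\ge R$ such that the event
\[
\Omega_0=\{Z_0^2+S_l\ge R^2+\sigma l\ \text{ for all }l\ge0\}
\]
has probability at least $1-\delta$. Call a word of length $n$ \emph{admissible} if it has positive probability and these inequalities hold for $l\le n$. On admissible words, define the second coordinates $v_n$ of $u_n$ and $Z_n$ of $z_n$ by
\[
v_n=-\frac{\pi_n-3\sigma}{2Z_n},\qquad Z_{n+1}=Z_n-\iota_nv_n.
\]
Then $Z_{n+1}^2\ge Z_n^2+\iota_n(\pi_n-3\sigma)$. By induction the definition is legitimate, $Z_n^2\ge R^2+\sigma n$, and $|v_n|\le C/(2R)$. The contribution of this coordinate is
\[
2Z_nv_n+2(g*(\iota v))_nv_n-\gamma^{-1}v_n^2\ge-\pi_n+2\sigma.
\]

\emph{Step 3. The recording coordinates.} Number all finite words over $\mathsf M$, including the empty one, by $1,2,\dots$ in order of increasing length. Let $\nu_n$ be the number of $(\eps_0,\dots,\eps_{n-1})$. Take $\xi\in(0,1/2)$ transcendental over the countable field generated by all $g^i_k$. In every block, let the last coordinate of $z_0$ be $0$ and that of $u_n$ be $\xi^{\nu_n}$. The last coordinate of $\hat w_{i,n}$ is then
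\[
-\sum_{l<n}(1-g^i_{n-l})\,\eps_{i,l}\,\xi^{\nu_l}.\tag{2.14}
\]
These coordinates contribute $O(\xi^2)$, uniformly in the word. For small $\xi$ we conclude that, on all admissible words,
\[
2\langle\hat w_n,u_n\rangle-\gamma^{-1}\|u_n\|^2\ge\sigma.\tag{2.15}
\]

By transcendence, the number (2.14) determines its coefficients as a polynomial in $\xi$. Assume (A). For $n\ge1$ the largest exponent present in any block is $\nu_{n-1}$, since $\eps_{n-1}\ne0$. The blocks in which it is present identify $\eps_{n-1}$. For $n=0$ no exponent is present. So $\hat w_n$ determines both $n$ and the word. Under (B), the exponents present in a block $i\ge2$ identify $\{l<n:\eps_{i,l}=1\}$. So $n$ and $\hat w_n$ together determine the word.

\emph{Step 4. The operators.} Let $\Sigma_n$ be the finite set of values of $\hat w_n$ on admissible words. By Step 3, $u_n$ is a function of $\hat w_n\in\Sigma_n$. Put $c_0=\sigma/\gamma$. By (2.15), $\|\hat w_n-u_n/\gamma\|^2\le\|\hat w_n\|^2-c_0$. Hence
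\[
\hat w_n-u_n/\gamma=(\|\hat w_n\|^2-c_0)^{1/2}\,U_n(\hat w_n)
\]
for a map $U_n$ from $\Sigma_n$ to the closed unit ball. Extend $U_n$ continuously to $H$ with values in that ball, by Tietze's theorem followed by projection. Set
\[
T_nx=\max\{\|x\|^2-c_0,0\}^{1/2}\,U_n(x).
\]
Under (A) the sets $\Sigma_n$ are disjoint. By Step 2, every bounded set meets only finitely many of them. Their union is thus closed and discrete, and one extension serves for all $n$.

By induction, (2.12) reproduces the prescribed sequence almost surely on $\Omega_0$. There $\|z_n\|^2\ge R^2+\sigma n$, and $(u_n)$ is bounded and does not tend to zero.
\end{proof}

\section{Stochastic inertial block-coordinate fixed point algorithms}

\begin{defn}
An operator $T:H\to H$ is \emph{quasinonexpansive} if $\|Tx-y\|\le\|x-y\|$ for all $x\in H$ and $y\in\operatorname{Fix}T$. Equivalently,
\[
2\langle x-y,x-Tx\rangle\ge\|x-Tx\|^2.\tag{3.1}
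\]
A sequence $(T_n)$ is \emph{regular} if $n_k\uparrow\infty$, $y_k\rightharpoonup y$ and $y_k-T_{n_k}y_k\to0$ imply $y\in\bigcap_n\operatorname{Fix}T_n$. By the demiclosedness principle [15], a constant sequence of nonexpansive operators is regular.
\end{defn}

\begin{nota}
Let $T_n=(T_{i,n})_i:H\to H$ be measurable and let $x_{-1},x_0$ be $\F_0$-measurable. For $n\ge0$ consider
\[
\left\{\begin{array}{l}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
\hat w_n=(w_{i,\,n-d_{i,n}})_{1\le i\le m},\\
x_{i,n+1}=w_{i,n}+\eps_{i,n}\lambda_n(T_{i,n}\hat w_n-\hat w_{i,n}),\qquad 1\le i\le m.
\end{array}\right.\tag{3.2}
\]
When all delays $d_{i,n}$ vanish, this is algorithm (3.2) of [1]. For $\alpha\in[0,1)$ and an integer $\tau\ge0$, define
\[
g^{\alpha,\tau}_k=\begin{cases}1,&k\le\tau,\\ \alpha^{k-\tau+1},&k>\tau,\end{cases}
\qquad\Lambda(\alpha,\tau,p)=\frac{1-\alpha}{1+\kappa_p(g^{\alpha,\tau})}.\tag{3.3}
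\]
\end{nota}

\begin{lem}
In (3.2), let $0\le\alpha_n\le\alpha<1$ and $0\le d_{i,n}\le\min\{n,\tau_i\}$. Put $v_n=x_n-x_{n-1}$ and
\begin{gather*}
t_n=1+\sum_{j\ge n}\alpha_n\cdots\alpha_j,\qquad z_n=x_n+(t_n-1)v_n,\\
u_n=t_{n+1}\lambda_n(\hat w_n-T_n\hat w_n),\qquad s_{-1}=-t_0v_0.
\end{gather*}
Then conditions \emph{(i)} and \emph{(ii)} of Theorem 2.2 hold, with all blocks of type \emph{(b)} and $g^i=g^{\alpha,\tau_i}$. Moreover,
\[
\|x_n-z_n\|\le\sum_{k\ge1}\alpha^k\|s_{n-k}\|.\tag{3.4}
\]
If $\alpha_n\equiv\alpha$, $x_{-1}=x_0$ and $d_{i,n}=\min\{n,\tau_i\}$, then $\hat w_{i,n}=z_{i,n}+(g^i*s_i)_n$.
\end{lem}

\begin{proof}
We have $1\le t_n\le1/(1-\alpha)$ and $t_n-1=\alpha_nt_{n+1}$. So $\beta_n:=1-1/t_n$ lies in $[0,\alpha]$. By (3.2), $v_{n+1}=\alpha_nv_n-s_n/t_{n+1}$. Hence $z_{n+1}=x_n+t_{n+1}v_{n+1}=z_n-s_n$. For $y_n=-t_nv_n$ we find
\[
y_0=s_{-1},\qquad y_{n+1}=\beta_ny_n+s_n,\qquad x_n-z_n=\beta_ny_n,\qquad w_n-z_n=\beta_n\beta_{n+1}y_n.
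\]
This gives (3.4) and
\[
w_n-z_n=\sum_{k=1}^{n+1}\beta_{n-k+1}\cdots\beta_{n+1}\,s_{n-k},
\]
where the $k$th coefficient lies in $[0,\alpha^{k+1}]$. With $d=d_{i,n}$,
\[
\hat w_{i,n}-z_{i,n}=\sum_{k=1}^{d}s_{i,n-k}+(w_{i,n-d}-z_{i,n-d}).
\]
The coefficient of $s_{i,n-k}$ is therefore $1$ for $k\le d$ and lies in $[0,\alpha^{k-d+1}]$ for $k>d$. In both cases it is at most $g^{\alpha,\tau_i}_k$. Under the last hypotheses of the lemma, $\beta_n\equiv\alpha$, $s_{-1}=0$, and the coefficient equals $g^{\alpha,\tau_i}_k$ for $k\le n$.
\end{proof}

\begin{thm}
Consider (3.2) with activations satisfying (2.1). Suppose that the following hold:

\emph{(i)} Every $T_n$ is quasinonexpansive, and $D=\bigcap_n\operatorname{Fix}T_n\ne\emptyset$.

\emph{(ii)} $(\alpha_n)$ is any deterministic sequence in $[0,\alpha]$, where $\alpha<1$.

\emph{(iii)} The integer $d_{i,n}$ is $\F_n$-measurable, and $0\le d_{i,n}\le\min\{n,\tau_i\}$.

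\emph{(iv)} $\lambda_n$ is $\F_n$-measurable, $0<\underline\lambda\le\lambda_n\le\lambda<1$ for constants $\underline\lambda,\lambda$, and
\[
\lambda\le\Lambda:=\min_{1\le i\le m}\Lambda(\alpha,\tau_i,p_i).
\]
Then almost surely $(x_n)$ is bounded, $\hat w_n-x_n\to0$ and $T_n\hat w_n-\hat w_n\to0$. Assume in addition:

\emph{(v)} Almost surely, all weak sequential cluster points of $(x_n)$ lie in $D$. This is automatic if $(T_n)$ is regular.

Then $(x_n)$ converges weakly almost surely to a $D$-valued random variable. The convergence is strong if, moreover:

\emph{(vi)} Almost surely, $(x_n)$ has a strong cluster point.
\end{thm}

\begin{proof}
Use Lemma 3.1 and put $\gamma=\lambda/(1-\alpha)$. The sequences defined there are adapted because $(t_n)$ is deterministic. Since $t_{n+1}\lambda_n\le\gamma$, inequality (3.1) gives condition (iii) of Theorem 2.2.

Our hypothesis (iv) says that $\gamma(1+\kappa_i)\le1$. We have $g^i_1>0$ unless $\alpha=\tau_i=0$, and in that case $\gamma(1+\kappa_i)=\lambda<1$. So Theorem 2.2 applies.

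Since $t_{n+1}\lambda_n\ge\underline\lambda$, we get $T_n\hat w_n-\hat w_n\to0$. By (3.4), $x_n-z_n\to0$. Thus, almost surely, $\hat w_n-x_n\to0$ and $(|||x_n-y|||)$ converges for all $y\in D$. In particular $(x_n)$ is bounded, and regularity implies (v).

Under (v), Lemma 2.1(iii) in the norm $|||\cdot|||$ gives a weak limit $\hat x\in D$. It is measurable because $H$ is separable. Under (vi), the convergent sequence $(|||x_n-\hat x|||)$ has a subsequence tending to zero.
\end{proof}

\begin{thm}
Let $(\eps_n)$ be independent and identically distributed in $\mathsf M$. Let $\alpha_n\equiv\alpha\in[0,1)$, and let $\lambda_n\equiv\lambda>\Lambda(\alpha,\tau_i,p_i)$ for some $i$. Suppose that $\tau_i=0$, or that $\eps_{i,0}$ is almost surely a function of the other coordinates of $\eps_0$. The latter holds, for example, when the number of active blocks is fixed.

Then for every $\delta\in(0,1)$ there are a space $H$ of dimension $m+2$, a point $x_{-1}=x_0$, deterministic delays satisfying Theorem 3.2\emph{(iii)}, and a regular sequence of continuous quasinonexpansive operators with $\operatorname{Fix}T_n=\{0\}$, such that
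\[
\Pb\big[\|x_n\|\to\infty\ \text{ and }\ T_n\hat w_n-\hat w_n\not\to0\big]\ge1-\delta.
\]
If $\tau_i=0$, no delays are used and $T_n$ does not depend on $n$.
\end{thm}

\begin{proof}
Relabel the blocks so that $i=1$. Take $d_{1,n}=\min\{n,\tau_1\}$ and $d_{j,n}=0$ for $j\ge2$. By Lemma 3.1, (3.2) becomes (2.12) with $\gamma=\lambda/(1-\alpha)$, $z_0=x_0$, $g^1=g^{\alpha,\tau_1}$ and $g^j=g^{\alpha,0}$ for $j\ge2$. Condition (A) of Theorem 2.3 holds if $\tau_1=0$, and (B) holds otherwise.

Take the operators given by that theorem. By (2.11) they are quasinonexpansive with the single fixed point $0$. If $y_k\to y$ and $y_k-T_{n_k}y_k\to0$, then $\|y\|^2\le\max\{\|y\|^2-c_0,0\}$, so $y=0$. Hence $(T_n)$ is regular. Finally, by (3.4), $x_n-z_n$ is bounded whenever $(u_n)$ is bounded.
\end{proof}

For the algorithm of [1] the threshold has a closed form.

\begin{cor}
Let the activations be independent with any common law on $\mathsf M$ such that all $p_i>0$. Put $p=\max_ip_i$, and let $0<\alpha<1$ and $\lambda>0$. The following are equivalent:

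\emph{(i)} Iteration (3.2) without delays converges weakly almost surely to a common fixed point, for all spaces $H_i$, all regular sequences of measurable quasinonexpansive operators with a common fixed point, all starting points, and all sequences $\alpha_n\in[0,\alpha]$ and $\lambda_n\le\lambda$ with $\inf_n\lambda_n>0$.

\emph{(ii)} $\displaystyle\lambda\le\frac{(1-\alpha)(1-\alpha^2)}{1-\alpha^2+2\alpha^2\big(\alpha p+\sqrt{p(1-\alpha^2)+\alpha^2p^2}\,\big)}$.
\end{cor}

\begin{proof}
We have $g^{\alpha,0}_k=\alpha^2\alpha^{k-1}$. By Lemma 2.5(iii), the bound in (ii) is $\Lambda(\alpha,0,p)=\min_i\Lambda(\alpha,0,p_i)$, and it is less than $1$. Apply Theorems 3.2 and 3.3.
\end{proof}

\begin{cor}
Assume \emph{(i)--(iv)} of Theorem 3.2, with $\lambda<\Lambda$ and deterministic $x_{-1}=x_0$. Put $\delta=(1-\alpha)(\lambda^{-1}-\Lambda^{-1})$. Then, for $y\in D$,
\[
\sum_n\E\|T_n\hat w_n-\hat w_n\|^2\le\frac{|||x_0-y|||^2}{\delta\,\underline\lambda^2}.
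\]
If there is $K$ with $\operatorname{dist}(x,D)\le K\|x-T_nx\|$ for all $x$ and $n$, then $\E\operatorname{dist}^2(x_n,D)$ tends to zero at a linear rate.
\end{cor}

\begin{proof}
By (2.9), $\E_nV_{n+1}(y)\le V_n(y)-\delta\|u_n\|^2$. Summing gives the first claim. Taking the infimum over a countable dense subset of $D$ gives the same inequality for $W_n=\inf_{y\in D}V_n(y)$.

Let $M_n=\sum_k\rho^{k-1}\|s_{n-k}\|^2$ with $\rho<1$ close to $1$. By the Cauchy--Schwarz inequality, $Q_{i,n}$, $\|\hat w_n-z_n\|^2$ and $\|x_n-z_n\|^2$ are bounded by constant multiples of $M_n$. The error bound at $\hat w_n$ then gives $W_n\le C(\|u_n\|^2+M_n)$. Since $M_{n+1}\le\rho M_n+\|u_n\|^2$, the variable $U_n=W_n+\delta M_n/2$ satisfies
\[
\E_nU_{n+1}\le U_n-\tfrac\delta2\big(\|u_n\|^2+(1-\rho)M_n\big)\le qU_n
\]
for a constant $q<1$. Finally, $\operatorname{dist}^2(x_n,D)$ is at most a constant multiple of $U_n$.
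\end{proof}

We turn to multi-step inertia. Let $\beta_1,\dots,\beta_q$ be real numbers of any sign. Starting from $x_{-q}=\dots=x_0$, iterate
\[
\left\{\begin{array}{l}
w_n=x_n+\sum_{j=1}^q\beta_j(x_{n-j+1}-x_{n-j}),\\
x_{i,n+1}=w_{i,n}+\eps_{i,n}\lambda_n(T_{i,n}w_n-w_{i,n}),\qquad1\le i\le m.
\end{array}\right.\tag{3.5}
\]
We assume that $\psi(\zeta)=1-\sum_j\beta_j\zeta^j$ has no zero in the closed unit disc. This says exactly that, when $T_n$ is the identity, the velocities tend to zero from arbitrary initial values. It implies $\psi(1)>0$.

\begin{thm}
Let $p=\max_ip_i$. Define the kernel $g$ and the number $\Lambda_\psi$ by
\[
\sum_{k\ge1}g_k\zeta^k=\psi(1)+\frac{\zeta-\psi(1)/\psi(\zeta)}{1-\zeta},\qquad
\Lambda_\psi=\frac{\psi(1)}{1+\kappa_p(g)}.
\]

\emph{(i)} Assume (2.1) and Theorem 3.2\emph{(i)}. Let $(\lambda_n)$ be adapted, with $0<\underline\lambda\le\lambda_n\le\lambda$. Suppose that $\lambda<\Lambda_\psi$, or that $\lambda=\Lambda_\psi$, $p<1$ and $\psi\not\equiv1$. Then the conclusions of Theorem 3.2, including those under \emph{(v)} and \emph{(vi)}, hold for (3.5) with $\hat w_n=w_n$.

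\emph{(ii)} Let the activations be independent and identically distributed, let $\beta_1\ne-1$, and let $\lambda_n\equiv\lambda>\Lambda_\psi$. Then the divergence described in Theorem 3.3 occurs for (3.5), with a single operator.
\end{thm}

\begin{proof}
The function defining $g$ vanishes at $0$ and has a removable singularity at $1$. It is thus holomorphic near the closed unit disc, so $g$ is a kernel.

Put $u_n=\lambda_n(w_n-T_nw_n)/\psi(1)$, $s_{i,n}=\eps_{i,n}u_{i,n}$, $s_{-1}=0$, $z_0=x_0$ and $z_{n+1}=z_n-s_n$. Let $S,X,W,Z$ be the formal power series with coefficients $s_n$, $x_n-x_0$, $w_n-x_0$, $z_n-x_0$. Since $x_{n+1}=w_n-\psi(1)s_n$, (3.5) gives
\[
X=-\frac{\psi(1)\zeta S}{(1-\zeta)\psi(\zeta)},\qquad W=\frac X\zeta+\psi(1)S,\qquad Z=-\frac{\zeta S}{1-\zeta}.
\]
Hence $w_n-z_n=(g*s)_n$. Likewise $x_n-z_n=(\tilde g*s)_n$, where the kernel $\tilde g$ has generating function $\zeta(1-\psi(1)/\psi(\zeta))/(1-\zeta)$. This replaces (3.4).

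If $g=0$, then $\psi(\zeta)\big(\zeta+\psi(1)(1-\zeta)\big)$ is a nonzero constant, which forces $\psi\equiv1$. So Theorem 2.2 applies with blocks of type (a) and $\gamma=\lambda/\psi(1)$. Part (i) now follows as in the proof of Theorem 3.2.

For (ii), note that $g_1=1-\psi(1)(1+\beta_1)\ne1$. Relabel the blocks so that $p_1=p$, apply Theorem 2.3(A), and conclude as in the proof of Theorem 3.3.
\end{proof}

\section{A preconditioned stochastic inertial forward-backward-forward algorithm}

Tseng's operator [16] is quasinonexpansive without any cocoercivity assumption, so it fits the setting of Section 3. Its deterministic relaxed inertial version was studied in [17]. We write $J_A=(I+A)^{-1}$.

\begin{thm}
Let $A:H\to2^H$ be maximally monotone, let $B:H\to H$ be monotone, and assume $\operatorname{zer}(A+B)\ne\emptyset$. Let $U=U_1\oplus\cdots\oplus U_m$ be bounded, self-adjoint and strongly positive. Suppose that $U^{1/2}BU^{1/2}$ is $\chi$-Lipschitz with $\chi<1$. Put
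\[
Px=J_{UA}(x-UBx),\qquad Rx=x-Px-U(Bx-BPx),
\]
and replace the last line of (3.2) by
\[
x_{i,n+1}=w_{i,n}-\eps_{i,n}\frac{2\lambda_n}{1+\chi}(R\hat w_n)_i.\tag{4.1}
\]
Under (2.1) and Theorem 3.2\emph{(ii)--(iv)}, $(x_n)$ converges weakly almost surely to a random variable with values in $\operatorname{zer}(A+B)$.
\end{thm}

\begin{proof}
Use the inner product $\langle x,U^{-1}x'\rangle$. The blocks remain orthogonal, $UA$ is maximally monotone, and $UB$ is monotone and $\chi$-Lipschitz. We may therefore assume $U=I$.

Let $d=x-Px$. Then $Rx\in(A+B)Px$ and $\|Rx-d\|\le\chi\|d\|$, so
\[
(1-\chi)\|d\|\le\|Rx\|\le(1+\chi)\|d\|.
\]
In particular, $R$ vanishes exactly on $\operatorname{zer}(A+B)$. For such a zero $y$, monotonicity gives $\langle Px-y,Rx\rangle\ge0$. Hence
\[
2\langle x-y,Rx\rangle\ge2\langle d,Rx\rangle\ge\|Rx\|^2+(1-\chi^2)\|d\|^2\ge\frac2{1+\chi}\|Rx\|^2.
\]
So the continuous operator $T=I-\frac2{1+\chi}R$ satisfies (3.1).

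If $y_k\rightharpoonup y$ and $Ry_k\to0$, then $Py_k\rightharpoonup y$. The operator $A+B$ is maximally monotone, so its graph is sequentially closed in the weak-strong topology [15]. Thus $0\in(A+B)y$, and $T_n\equiv T$ is regular. Theorem 3.2 applies.
\end{proof}

\section{Applications}

\subsection{Primal-dual algorithms for monotone inclusions}

We consider the system in [1, Problem 5.1], with cocoercivity weakened to monotonicity and Lipschitz continuity. The product space formulation is that of Combettes and Pesquet [18].

\begin{pro}
Let $E_j$ and $G_k$ be finitely many separable real Hilbert spaces, and let $L_{k,j}:E_j\to G_k$ be bounded and linear. On $E_j$, let $A_j$ be maximally monotone and let $C_j$ be monotone and Lipschitz. On $G_k$, let $B_k$ be maximally monotone and let $D_k$ be maximally and strongly monotone. Assume that the system
\[
0\in A_jx_j+C_jx_j+\sum_kL_{k,j}^*(B_k^{-1}+D_k^{-1})^{-1}\Big(\sum_{j'}L_{k,j'}x_{j'}\Big)\quad\text{for all }j\tag{5.1}
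\]
has a solution. With $L=(L_{k,j})$, find $(x,y)$ such that, for all $j$ and $k$,
\[
-(L^*y)_j\in A_jx_j+C_jx_j,\qquad(Lx)_k\in B_k^{-1}y_k+D_k^{-1}y_k.\tag{5.2}
\]
\end{pro}

\begin{thm}
Take the spaces $E_j$ and $G_k$ as the blocks of $H$. Define
\begin{align*}
A(x,y)&=\textstyle\prod_jA_jx_j\times\prod_kB_k^{-1}y_k,\\
B(x,y)&=\big((C_jx_j)_j+L^*y,\ (D_k^{-1}y_k)_k-Lx\big).
\end{align*}
Let $\beta$ be a common Lipschitz constant of all $C_j$ and $D_k^{-1}$. Take $U=\theta I$ with $\theta>0$ and $\chi=\theta(\beta+\|L\|)<1$. Under (2.1) and Theorem 3.2\emph{(ii)--(iv)}, the iterates of (4.1) converge weakly almost surely to a random pair $(\hat x,\hat y)$ satisfying (5.2). In particular, $\hat x$ solves (5.1).
\end{thm}

\begin{proof}
The operator $A$ is maximally monotone. The operator $B$ is the sum of a monotone $\beta$-Lipschitz operator and a skew operator of norm $\|L\|$. The zeros of $A+B$ are the solutions of (5.2). Eliminating $y$ shows that their first components are exactly the solutions of (5.1). Apply Theorem 4.1.
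\end{proof}

No relation between the activations of primal and dual blocks is required. Updating a block uses its own resolvent and those of the blocks coupled to it by $L$.

\subsection{Primal-dual algorithms for convex optimization}

\begin{cor}
In Theorem 5.1, let $A_j=\partial f_j$, $C_j=\nabla h_j$, $B_k=\partial \varphi_k$ and $D_k=\partial l_k$. Here all functions are proper, lower semicontinuous and convex, $\nabla h_j$ is Lipschitz, and $l_k$ is strongly convex. Then $\hat x$ almost surely minimizes
\[
\sum_j\big(f_j(x_j)+h_j(x_j)\big)+\sum_k(\varphi_k\,\square\,l_k)\big((Lx)_k\big),
\]
where $\square$ denotes infimal convolution.
\end{cor}

\begin{proof}
By (5.2), $(L\hat x)_k=a+a'$ with $\hat y_k\in\partial \varphi_k(a)\cap\partial l_k(a')$. Hence $\hat y_k\in\partial(\varphi_k\,\square\,l_k)((L\hat x)_k)$. Also $-(L^*\hat y)_j\in\partial(f_j+h_j)(\hat x_j)$. Add the corresponding subgradient inequalities.
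\end{proof}

\begin{rmk}
We close by comparing these results with earlier ones and stating their limits.

(i) The range in [1, Theorem 3.2] lies strictly inside ours. Let $\delta>0$ be the auxiliary parameter used there. Put $a=\alpha(1+\alpha)$, $\mu=a+\alpha\delta$ and $s=(1-\alpha)\delta$. The upper bound on $\lambda_n$ in [1] is less than $(\delta-\alpha\mu)/(\delta(1+\mu))$. This is at most the right side of (1.1), because
\begin{align*}
&(1-\alpha)^2\delta(1+\mu)-(\delta-\alpha\mu)(1-\alpha+2\alpha^2)\\
&\qquad=\alpha\big(s^2-\alpha(1+3\alpha)s+a(1-\alpha+2\alpha^2)\big)\ge\alpha(s-a)^2.
\end{align*}
The right side of (1.1) equals $\Lambda(\alpha,0,1)$, which is at most $\Lambda(\alpha,0,p)$.

(ii) Below the endpoint, the $\F_{n+1}$-measurability of $\eps_n$ serves only to make the iterates adapted. One may then use the filtration generated by the iterates, as in [1]. The residual in [1] is stated at $x_n$, although the argument there concerns $w_n$. The two forms are equivalent when the $T_n$ are uniformly equicontinuous on bounded sets.

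(iii) For $\alpha>0$, the bound of Corollary 3.4 is strictly decreasing in $p$ and tends to $1-\alpha$ as $p\to0$. For $\alpha=0.9$ and $p=0.01$ it exceeds $0.068$, whereas (1.1) gives less than $0.0059$.

(iv) With $\alpha=0$, one uniformly sampled block and $\tau_i=\tau$, iteration (3.2) is ARock. By Lemma 2.5(i), our range contains that of [6], and the threshold is strictly larger when $m,\tau\ge2$. Lemma 2.5(ii) gives $1+\frac23\Gamma\le1/\Lambda\le1+2\Gamma$, to be compared with the value $1+5\Gamma$ in [8].

(v) Exactness refers to the class of quasinonexpansive operators, which is the class in [1]. Smaller classes may allow larger relaxations. We do not prove necessity for delayed blocks outside the activation laws of Theorem 3.3, or for $\beta_1=-1$ in Theorem 3.6. Our preconditioners are block diagonal, so Theorem 5.1 concerns a different primal-dual method from algorithm (5.7) of [1].
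\end{rmk}

\begin{thebibliography}{99}
\small
\bibitem{1} M. Wen, S. Yue, Y. Tang, J. Peng, A randomized intertial primal-dual fixed point algorithm for monotone inclusions, arXiv:1611.05142 (2016).
\bibitem{2} R. I. Bo\c{t}, E. R. Csetnek, C. Hendrich, Inertial Douglas--Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015), 472--487.
\bibitem{3} P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221--1248.
\bibitem{4} H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243--287.
\bibitem{5} J. J. Maul\'en, I. Fierro, J. Peypouquet, Inertial Krasnoselskii--Mann iterations, arXiv:2210.03791.
\bibitem{6} Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM J. Sci. Comput. 38 (2016), A2851--A2879.
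\bibitem{7} R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, arXiv:1609.04746.
\bibitem{8} H. R. Feyzmahdavian, M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, arXiv:2109.04522.
\bibitem{9} G. Stathopoulos, C. N. Jones, An inertial parallel and asynchronous forward-backward iteration for distributed convex optimization, arXiv:1706.00088.
\bibitem{10} Q. Tran-Dinh, Y. Luo, Randomized block-coordinate optimistic gradient algorithms for root-finding problems, arXiv:2301.03113.
\bibitem{11} A. Diwadkar, S. Dasgupta, U. Vaidya, Control of systems in Lure form over erasure channels, arXiv:1408.6914.
\bibitem{12} A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993), 301--319.
\bibitem{13} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971, 233--257.
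\bibitem{14} D. Williams, Probability with Martingales, Cambridge University Press, 1991.
\bibitem{15} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{16} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{17} R. I. Bo\c{t}, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, J. Mach. Learn. Res. 24 (2023).
\bibitem{18} P. L. Combettes, J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, Set-Valued Var. Anal. 20 (2012), 307--330.
\end{thebibliography}

\end{document}
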